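# Absolute stability in continuous time is undecidable for one time-varying nonlinearity in the infinite sector

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the system $\dot x=(A-u(t)E)x$, where $A$ is a rational matrix, $E=\mathrm{diag}(1,0,\dots,0)$, and $u(t)$ is an unknown positive gain. This is the Lur'e system with one time-varying nonlinearity in the sector $(0,\infty)$. It is also a switching system over a product family with one uncertain entry. We prove that no algorithm decides whether it is asymptotically stable for all gains bounded away from zero and infinity, or whether its trajectories are bounded for all nonnegative gains. This holds in one fixed dimension, for matrices $A$ with a simple zero eigenvalue and all other eigenvalues in the open left half-plane. The proof encodes a computation in exponentially small displacements of widely separated impulses of the gain. As applications, we obtain undecidability of boundedness for continuous-time switching between two matrices, one of rank one, and the existence of stable systems without semialgebraic Lyapunov norms.

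**Keywords** Absolute stability · Lur'e problem · Linear switching system · Product family · Rank-one correction · Undecidability

**Mathematics Subject Classification** 93D10 · 93C30 · 03D35

## 1 Introduction

We study the stability of linear switching systems whose matrices differ in one entry. A set of matrices is a *product family* if its rows are chosen independently from given uncertainty sets. For nonnegative matrices, this structure makes extremal spectral problems tractable [3, 15]. In particular, Protasov [15, Theorem 6] showed that an irreducible switching system over a product family of Metzler matrices is stable as soon as each of its matrices is stable. For finite or polyhedral uncertainty sets, his spectral simplex method checks this condition. He also pointed out that the theory has no direct extension to matrices of arbitrary signs.

We examine the smallest product families to which one might hope to extend it. Let $E=e_1e_1^T$ and consider

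$$\dot x(t)=\bigl(A-u(t)E\bigr)x(t),\qquad x\in\mathbb R^d. \tag{1}$$

The only uncertainty is an additional damping $u(t)\ge0$ of the first coordinate.

**Definition 1** A matrix $A$ is *absolutely stable* if all solutions of (1) tend to zero for every measurable $u$ with $0<\inf u\le\sup u<\infty$. It is *absolutely bounded* if $\|x(t)\|\le C\|x(0)\|$ for all $t\ge 0$, with one constant $C$ for all locally integrable $u\ge0$.

For a Metzler matrix, absolute stability just means that $A-uE$ is Hurwitz for every constant $u>0$. In general, putting $u=\varphi(t,x_1)/x_1$ identifies it with the absolute stability of $\dot x=Ax-e_1\varphi(t,x_1)$ in the sector $(0,\infty)$. This is the time-varying version of the problem of Lur'e and Postnikov [8].

A necessary and sufficient test for absolute stability has long been sought. Frequency criteria [13] are sufficient only, as are quadratic Lyapunov functions, whose existence for a rank-one difference is easy to check [6]. Exact criteria in terms of Lyapunov norms [1, 12] involve no bound on the complexity of the norm. The variational method of Pyatnitskii gives explicit answers in low dimensions (see [9, 10]).

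For general families of matrices, several negative results are known. In discrete time, stability is not a semialgebraic property [7], and boundedness is undecidable [4]. In continuous time, asymptotic stability is NP-hard [5], and uniform stability has recently been shown to be undecidable [16]. The last result is the closest to ours. These results leave open the case of system (1), which has much less room for encoding: its behaviour is governed by the single scalar function $(e^{tA})_{11}$.

The aim of this paper is to show that no general test exists even for (1). Recall that *Post's correspondence problem* (PCP)  gives pairs of binary words $(U_s,V_s)$ and asks for a nonempty sequence of indices with $U_{s_1}\cdots U_{s_m}=V_{s_1}\cdots V_{s_m}$. It is undecidable for seven pairs [11].

**Theorem 1** *There are an integer $d$ and an algorithm that transforms each instance of PCP with seven pairs into a rational $d\times d$ matrix $A$ with the following properties. The matrix has a simple eigenvalue $0$, its other eigenvalues have negative real parts, and*

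*(a) if the instance has no solution, then $A$ is absolutely bounded and absolutely stable, and the convergence is uniformly exponential for gains from any compact subset of $(0,\infty)$;*

*(b) if the instance has a solution, then (1) has an exponentially growing solution for some positive, periodic, piecewise constant gain.*

*Hence both absolute stability and absolute boundedness are undecidable in dimension $d$.*

The theorem concerns time-varying gains and the infinite sector. Our proof uses both assumptions. We do not estimate $d$, which is very large.

In Sect. 2, stability is reduced to an inequality for alternating sums. Section 3 converts PCP into a problem on chains with polynomial energy. In Sect. 4, that energy is realized by alternating sums of one exponential polynomial. Section 5 makes the data rational and completes the proof. Section 6 contains applications and open questions. The matrix encoding of words is due to Paterson [14], and the use of a squared difference of codes follows [2]. The norm and the variational argument in Lemma 1 are standard tools [1, 9, 12].

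Throughout the paper, an *interval* $I$ is a nonempty finite set of consecutive indices, and $\tau_I=\sum_{k\in I}\tau_k$. We write $\langle\xi\rangle=1+|\xi|$. The letter $C$ denotes positive constants that may change from line to line. These constants, and those implied by $O(\cdot)$, do not depend on the lengths of sequences. Except in the proofs of instability, they do not depend on the instance of PCP either.

## 2 Impulses and alternating sums

### 2.1 Definitions and notation

Let $h$ be a real exponential polynomial whose exponents have negative real parts, with $h(0)=1$. Take a minimal realization of the function $2-h$. Since this function equals $1$ at $t=0$, the basis can be chosen so that
$$(e^{tA})_{11}=2-h(t).$$
We say that $A$ *realizes* $h$. Minimality means that $e_1$ is a cyclic vector for both $A$ and $A^T$. The eigenvalue $0$ of $A$ is simple, and
$$e^{tA}\to vp^T\quad(t\to\infty),\qquad v_1=1,\quad p_1=2,\quad (p,v)=1 .$$

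A very large gain applied for a very short time acts as the projection $\Pi=\mathrm{Id}-E$. We call this an *impulse*. Apply impulses at times $t_0\le\dots\le t_n$, with *gaps* $\tau_k=t_k-t_{k-1}$. The *multiplier* of the sequence $\tau=(\tau_1,\dots,\tau_n)$ is
$$\gamma(\tau)=p^T\,\Pi e^{\tau_nA}\Pi\cdots e^{\tau_1A}\Pi\,v .$$

Start at $x=v$. Let the $k$th impulse add $w_ke_1$ to the state, and let $c_k$ be the value of $(p,x)$ after it. Each impulse makes the first coordinate zero. Therefore

$$c_{-1}=1,\qquad c_k=c_{k-1}+2w_k,\qquad c_k=\sum_{j\le k}h(t_k-t_j)\,w_j,\qquad \gamma(\tau)=c_n. \tag{2}$$

A single impulse has multiplier $-1$.

**Lemma 1** *Let $A$ realize $h$. If $|\gamma(\tau)|\le1$ for all $\tau$, then the conclusion of Theorem 1(a) holds. Otherwise, the conclusion of Theorem 1(b) holds.*

The proof is in the Appendix.

### 2.2 The theoretical base

We take
$$h(t)=e^{-\beta t}+\varepsilon H(t), \tag{3}$$
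where $\beta,\varepsilon>0$, and $H$ is an exponential polynomial with
$$H(0)=0,\qquad |H^{(j)}(t)|\le C_0e^{-\delta t}\quad(0\le j\le3),\qquad \delta>0.$$
In this section, constants may depend on $\beta,\delta,C_0$.

**Lemma 2** *Let $\varepsilon$ be small enough, and let $\tau$ have the least number $n$ of gaps among all sequences with $|\gamma(\tau)|>1$. Then $e^{-\beta\tau_k}\le C\varepsilon$ for all $k$, and $\frac12\le|c_k|\le1$ for $k<n$.*

*Proof* Fix $k\in\{1,\dots,n\}$ and put $c=c_{k-1}$. Apply (2) to the impulses $t_n,t_{n-1},\dots,t_k$, read in reverse time. Denote their amplitudes by $w'_j$ and their multiplier by $c'$. The matrix $A^T$ also realizes $h$, with $p/2$ in the role of $v$. Hence
$$\gamma=\Bigl(p^T+2\sum_{j\ge k}w'_je_1^Te^{(t_j-t_k)A}\Bigr)\Bigl(v+\sum_{i<k}w_ie^{(t_k-t_i)A}e_1\Bigr)
=cc'-2\sum_{i<k\le j}h(t_j-t_i)\,w_iw'_j .$$

Replace the gap $\tau_k$ by a variable $s\ge0$ and call the resulting multiplier $G(s)$. The numbers $w_i,w_j'$ do not change. With $y_i=t_{k-1}-t_i$ and $z_j=t_j-t_k$, the argument of $h$ becomes $y_i+s+z_j$.

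By the minimality of $n$, all shorter sequences have multipliers of modulus at most one. By (2), every sum of consecutive $w_i$, or of consecutive $w'_j$, then has modulus at most one. The identity
$$H(y+s+z)=\int_y^\infty\!\!\int_z^\infty H''(y'+s+z')\,dy'dz'$$
shows that $\sum H(y_i+s+z_j)w_iw_j'$ and its derivative in $s$ are $O(1)$. In the same way $\sum H(y_i)w_i=O(1)$. So (2) gives
$$\sum e^{-\beta y_i}w_i=c+O(\varepsilon),\qquad \sum e^{-\beta z_j}w'_j=c'+O(\varepsilon).$$
Consequently, uniformly in $s\ge0$,
$$G(s)=cc'(1-2e^{-\beta s})+O(\varepsilon),\qquad G'(s)=2\beta cc'e^{-\beta s}+O(\varepsilon).$$

Since $|G(\tau_k)|>1$ and $|c|,|c'|\le1$, we have $|c|,|c'|\ge1-C\varepsilon$. Moreover, either $e^{-\beta\tau_k}\le C\varepsilon$ or $\tau_k\le C\varepsilon$. In the second case $G$ and $G'$ have opposite signs on $[0,\tau_k]$, so $|G(0)|>1$. But $\Pi^2=\Pi$, hence $G(0)$ is the multiplier of a sequence with $n-1$ gaps. This is a contradiction. $\square$

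For a function $f$ and a sequence $\tau$, define the following sums over all intervals $I\subset\{1,\dots,n\}$:
$$Q_f(\tau)=\sum_I(-1)^{|I|-1}f(\tau_I),\qquad V_f(\tau)=\sum_I|I|^4f(\tau_I)^2 .$$
For an infinite periodic sequence, $\bar Q_f$ and $\bar V_f$ denote the same sums over the intervals that begin in one period. We write $\tau_*=\min_k\tau_k$.

**Lemma 3** *If $\tau_*$ is large enough and $\frac12\le|c_k|\le1$ for $k<n$, then $\log|\gamma(\tau)|=-2Q_h(\tau)+O(V_h(\tau))$. The threshold for $\tau_*$ is uniform for $\varepsilon\le1$, and the implied constant is absolute.*

*Proof* Put $h_{jk}=h(t_k-t_j)$, $\eta_k=\sum_{j<k}h_{jk}w_j$, and $\sigma_k=\sum_{j<k}|h_{jk}|$. Then $|\eta_k|\le\sigma_k\le1/8$ for large $\tau_*$. By (2),
$$c_k=w_k+\eta_k=-c_{k-1}+2\eta_k.$$
Therefore
$$\log|c_n|=\sum_k\log\Bigl(1-\frac{2\eta_k}{c_{k-1}}\Bigr)=-2\sum_k\frac{\eta_k}{c_{k-1}}+O\Bigl(\sum_k\sigma_k^2\Bigr).$$
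The same relations give $|w_j-(-1)^{k-1-j}c_{k-1}|\le2\sum_{j\le i<k}\sigma_i$. Hence
$$\sum_k\frac{\eta_k}{c_{k-1}}=Q_h+O\Bigl(\sum_{j\le i<k}|h_{jk}|\,\sigma_i\Bigr).$$
By the Cauchy–Schwarz inequality, $\sum\sigma_k^2=O(V_h)$. It remains to sum the inequalities $|h_{jk}|\sigma_i\le(k-j)^3h_{jk}^2+(k-j)^{-3}\sigma_i^2$. $\square$

**Proposition 1** *(a) Suppose that $Q_H(\tau)\ge V_H(\tau)$ whenever $\tau_*\ge\tau_0$. Then all multipliers satisfy $|\gamma|\le1$, provided $\varepsilon\le\varepsilon_0(\beta,\delta,C_0,\tau_0)$.*

*(b) Suppose there are periodic sequences with a common period and with $\tau_*\to\infty$, along which $\bar Q_H<0$ and $\bar V_H+e^{-\beta\tau_*}=o(|\bar Q_H|)$. Then, for every $\varepsilon>0$, some multiplier satisfies $|\gamma|>1$.*

*Proof* Let $f(t)=e^{-\beta t}$. We have $Q_h=Q_f+\varepsilon Q_H$ and $V_h\le2V_f+2\varepsilon^2V_H$. As $\tau_*\to\infty$, we also have $Q_f\sim\sum f(\tau_k)$ and $V_f=o(Q_f)$.

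(a) Take a shortest sequence with $|\gamma|>1$. By Lemma 2, its gaps are as large as we wish when $\varepsilon$ is small. Lemma 3 gives
$$\log|\gamma|\le-2Q_f+CV_f-2\varepsilon Q_H+C\varepsilon^2V_H\le0,$$
which is a contradiction.

(b) Suppose that all multipliers have modulus at most one. Take one of the given sequences, of period $n_1$, with $\tau_*$ large. For its initial segment of length $n$, the sums $Q_h,V_h$ differ from $\lfloor n/n_1\rfloor\bar Q_h$ and $\lfloor n/n_1\rfloor\bar V_h$ by quantities that tend to zero as $\tau_*\to\infty$, uniformly in $n$. By induction on $n$, Lemma 3 yields
$$\log|c_n|\ge\lfloor n/n_1\rfloor\,\varepsilon|\bar Q_H|-\tfrac12 .$$
Indeed, this inequality keeps $|c_n|\ge\frac12$, as required for the next step. For large $n$ it contradicts $|c_n|\le1$. $\square$

### 2.3 The idea of the construction

Regard the impulses as particles on a line, with energy $Q_H$. Stability requires, roughly, that every sparse configuration have nonnegative energy.

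The oscillating factors of $H$ will force each gap to lie close to a lattice. Its position modulo $2\pi$ gives it a label. The decay rate of $H$ depends on the label, and the rates are tuned so that the leading terms cancel for gaps of the form $\ell_kT$ with a common large $T$. The exponentially small deviations of the gaps from the lattice then serve as real variables, on which we can impose a polynomial energy.

All errors are absorbed by one positive term. That term becomes negligible as $T\to\infty$, so it hides no solution of PCP.

## 3 Chains with polynomial energy

### 3.1 An auxiliary fact

Let $o(y)$ denote the last coordinate of $y\in\mathbb R^7$.

**Lemma 4** *From an instance of PCP one can compute a set $\mathcal F$ of $14$ rational affine maps of $\mathbb R^7$, with linear parts of norm at most $\frac12$ and constant parts of norm at most $1$, such that the following holds. If the instance has no solution, then $o\ge0$ along every orbit of $\mathcal F$ starting at $0$. If it has a solution, then there is a periodic orbit on which the sum of $o$ is negative.*

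*Proof* Read binary words as ternary numbers with digits $1,2$. To a nonempty sequence of indices assign the values $X_1,X_2$ of the two concatenations, and the vector $z\in\mathbb Z^6$ of monomials in $X_1,X_2$ of degree at most two. Appending the index $s$ acts on $z$ by a matrix $B_s$. Let $z_s$ correspond to the one-term sequence $s$. The linear functional $\psi(z)=(X_1-X_2)^2-1$ is negative exactly for solutions.

For a sufficiently small rational $\nu>0$, take the maps
$$(z,o)\mapsto(\nu B_sz,\,0),\qquad (z,o)\mapsto(\nu z_s,\,\nu\psi(z)),\qquad s=1,\dots,7.$$
Along an orbit of $0$, the vector $z$ is a nonnegative multiple of the vector of some sequence. This proves the first assertion. Given a solution, repeat the following: apply the second map for its first index, and the first maps for its remaining indices. This gives the required periodic orbit. $\square$

### 3.2 The energy

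A *chain* is a sequence of pairs $(s_k,\xi_k)$, with *types* $s_k\in\mathbb Z_N$ and $\xi_k\in\mathbb R$. Let $S(I)$ be the multiset of types in an interval $I$. Given a polynomial $P_S(\xi,\zeta)$ for each multiset with $1\le|S|\le R$, define the *energy*
$$\mathcal E=\sum_{|I|\le R}P_{S(I)}(\xi_I,\zeta).$$

**Proposition 2** *Let $b=111$ and $D=56$. There are fixed $N,R$ such that from an instance of PCP one can compute rational polynomials $P_S$, with uniformly bounded degrees and coefficients and of degree at most $D$ in $\xi$, for which the following holds.*

*(a) If there is no solution, then for all finite chains and all $\zeta\in(0,1)$,*
$$\mathcal E\ge-1-C\zeta^{b+1}\sum_k\langle\xi_k\rangle^D. \tag{4}$$

*(b) If there is a solution, then some periodic chain has energy $-c\,\zeta^b$ per period for all $\zeta$, where $c>0$.*

*Proof* We proceed in three steps.

*Step 1. A polynomial that enforces the dynamics.* For $y,y'\in\mathbb R^7$, put
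$$F(y,y',\zeta)=\prod_{f\in\mathcal F}\|y'-f(y)\|^2+\zeta^{27}o(y').$$
Given $y_0,\dots,y_n$, let $\epsilon_k=\min_f\|y_k-f(y_{k-1})\|$. Let $\hat y_k$ be the orbit of $0$ under the minimizing maps. By contraction, $\sum_{k\ge1}\|y_k-\hat y_k\|\le\|y_0\|+2\sum\epsilon_k$. Young's inequality gives $2\zeta^{27}\epsilon\le\epsilon^{28}+C\zeta^{28}$. So, in the absence of a solution, Lemma 4 implies
$$\sum_{k=1}^nF(y_{k-1},y_k,\zeta)\ge-\|y_0\|-Cn\zeta^{28}. \tag{5}$$

*Step 2. Reduction to sums over intervals.* Polynomials of bounded degree are spanned by the powers of finitely many rational linear forms. Hence we can write
$$F=\sum_{i=8}^{n_0}F_i\bigl(L_i(y,y'),\zeta\bigr),$$
where the linear forms $L_i$ are fixed, and the $F_i$ have bounded coefficients and degree at most $28$ in the first variable.

A *block* consists of $n_0$ consecutive numbers $\xi_k$. Its partial sums $Y_1,\dots,Y_{n_0}$ are independent variables. Its *register* is $y=(Y_1,\dots,Y_7)$. For a block followed by a block with register $y'$, put
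$$W=\sum_{i\ge8}\bigl(Y_i-L_i(y,y')\bigr)^2+\zeta^{28}\sum_{i\ge8}F_i(Y_i,\zeta).$$
We have $|F_i(Y_i,\zeta)-F_i(L_i,\zeta)|\le C|Y_i-L_i|\max_k\langle\xi_k\rangle^{27}$, where $k$ runs over the two blocks. Therefore
$$W\ge\zeta^{28}F(y,y',\zeta)-C\zeta^{56}\sum_k\langle\xi_k\rangle^{56}. \tag{6}$$
If all $Y_i=L_i$, then $W=\zeta^{28}F$.

Every quadratic form in the $\xi_k$ is a combination of the squares $\xi_I^2$, since for $i<j$
$$2\xi_i\xi_j=\xi_{[i,j]}^2-\xi_{[i+1,j]}^2-\xi_{[i,j-1]}^2+\xi_{[i+1,j-1]}^2$$
(an empty sum is zero). Thus $W=\sum_{I\subset[1,2n_0]}W_I(\xi_I,\zeta)$ for some polynomials $W_I$.

*Step 3. Types.* Let $N=3n_0$ and $R=2n_0$. An *arc* is a set of at most $R$ consecutive residues modulo $N$. If a multiset $S$ is not an arc, put $P_S=1$. For an arc $S$, put $P_S=\zeta^{56}\sum W_I$, where the sum is over all pairs $(I,j)$, $j\in\{0,1,2\}$, with $I+jn_0\equiv S\pmod N$.

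Suppose that the types of a chain increase by one at each step. The chain then splits into blocks that begin with the types $1,n_0+1,2n_0+1$. Its energy is $\zeta^{56}\sum W$, summed over consecutive pairs of complete blocks, plus terms that involve only the first $R$ and the last $R$ entries. Taking the periodic orbit of Lemma 4 as the registers, and $Y_i=L_i$ for $i\ge 8$, we obtain (b), since $56+28+27=111$.

To prove (a), take any chain. Cut it once inside each interval of length two or three whose multiset is not an arc. Each such interval contributes $1$ to $\mathcal E$. In each resulting part, the types either increase by one or decrease by one throughout. Reversing a part does not change its energy. By (5) and (6),
$$\mathcal E\ge(\text{number of cuts})-C\zeta^{56}{\sum}'\langle\xi_k\rangle^{28}-C\zeta^{112}\sum_k\langle\xi_k\rangle^{56}.$$
Here $\sum'$ runs over the first $R$ and the last $R$ entries of every part. This sum also covers the terms of arcs that cross a cut. Finally,
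$$C\zeta^{56}\langle\xi\rangle^{28}\le\frac1{2R}+C'\zeta^{112}\langle\xi\rangle^{56},$$
and the number of parts exceeds the number of cuts by one. This gives (4). $\square$

## 4 Realizing the energy by an exponential polynomial

### 4.1 Labels

Put $M=(R+1)^{N+1}$. The numbers $1,\dots,M$ are called *labels*. To the type $s\in\{0,\dots,N-1\}$ assign the *simple* label
$$\ell^{(s)}=(R+1)^N+(R+1)^s .$$
A label is *regular* if it is a sum of simple labels. Such a sum is at most $M$ exactly when it has at most $R$ terms. In that case its digits in base $R+1$ determine the multiset $S$ of types. We call $m=|S|$ the *size* of the label. Put $r(\ell)=\ell$ for regular labels, and $r(\ell)=\ell+1$ for the others.

Fix the constants
$$\delta=\frac1{4(M+1)},\qquad\kappa=b+2,\qquad\theta=\frac1{4R^2},\qquad\Delta=\frac{2\pi}{M^2\,M!}.$$
Let $\alpha_m=\theta^{m-2}$ for $2\le m\le R$, and define $\alpha_1\in(0,1]$ by
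$$\sum_{m=1}^R(-1)^{m-1}\alpha_m=0. \tag{7}$$
Finally, let $a=\kappa(K-1)+\frac12$, where $K$ is an even integer so large that
$$K\ge(2\kappa+1)D,\qquad\Bigl(1+\frac1M\Bigr)\Bigl(a-\kappa D-\frac12\Bigr)\ge\kappa K,\qquad 2R^2e^{-a\Delta}\le\frac{\alpha_R}4. \tag{8}$$

For $t\ge1$, let $\bar t$ be a nearest point of $\frac{2\pi}M\mathbb Z$. Let $\ell(t)$ be the label congruent to $M\bar t/2\pi$ modulo $M$. Put
$$\phi(t)=t-\bar t,\qquad\zeta(t)=e^{-\bar t/r(\ell(t))},\qquad\xi(t)=\frac{\phi}{\zeta^\kappa},\qquad\omega(t)=\zeta^\kappa+|\phi|=\zeta^\kappa\langle\xi\rangle .$$
The function $\omega$ is bounded, and $\zeta^{1/2}=O(e^{-2\delta t})$. In particular,
$$\zeta^{a+\kappa}\langle\xi\rangle^K=\zeta^{1/2}\omega^K=O(e^{-2\delta t}\omega^K). \tag{9}$$

### 4.2 The function

We want to approximate $H_0+\mu$, where $H_0(t)=0$ if $\ell(t)$ is not regular, and
$$H_0(t)=\alpha_m\zeta^a+(-1)^{m-1}\zeta^{a+1}P_S(\xi,\zeta)$$
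if $\ell(t)$ is regular, with multiset $S$ of size $m$. The term that will absorb the errors is
$$\mu(t)=e^{-\delta t}\Bigl(\sin^K\frac{Mt}2+\zeta^{\kappa K}\Bigr)\asymp e^{-\delta t}\omega^K .$$
Note that $H_0=O(\zeta^{a-\kappa D})$.

For each label $\ell$, write
$$u_\ell=t-\frac{2\pi\ell}M,\qquad Z_\ell=e^{-t/r(\ell)},\qquad\chi_\ell=\Bigl(\frac{\sin(Mu_\ell/2)}{M\sin(u_\ell/2)}\Bigr)^K .$$
Since $K$ is even, $\chi_\ell$ is a trigonometric polynomial. Define
$$H_1(t)=e^{-\delta t}\Bigl(\sin^K\frac{Mt}2+\sum_{\ell=1}^M\chi_\ell Z_\ell^{\kappa K}\Bigr)+\sum_{\ell\text{ regular}}\chi_\ell\Bigl(\alpha_mZ_\ell^a+(-1)^{m-1}Z_\ell^{a+1}P_S\bigl(Z_\ell^{-\kappa}\sin u_\ell,Z_\ell\bigr)\Bigr).$$
This is a linear combination of the functions $e^{-qt}\cos jt$ and $e^{-qt}\sin jt$, with integer $j$ and rational $q\ge\delta$.

In the rest of this section, $H$ is any function such that
$$H=H_1+O(e^{-\beta_0t}),\qquad\beta_0=\kappa K+1 .$$

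**Lemma 5** *For $t\ge1$, we have $H=H_0+\mu+O(e^{-2\delta t}\omega^K)$ and $H^2=O(e^{-2\delta t}\omega^K)$.*

*Proof* If $\ell\ne\ell(t)$, then $\chi_\ell=O(|\phi|^K)$, and the factors multiplying it are $O(Z_\ell)=O(e^{-2\delta t})$.

If $\ell=\ell(t)$, then $\chi_\ell$, $Z_\ell$ and $\sin u_\ell$ equal $1$, $\zeta$ and $\phi$, respectively, with relative error $O(|\phi|)$. Replacing them by these values changes the sum by
$$O(|\phi|\,\zeta^a\langle\xi\rangle^D)=O(\zeta^{a+\kappa}\langle\xi\rangle^{K}),$$
and (9) applies. Also, $e^{-\beta_0t}=O(e^{-2\delta t}\zeta^{\kappa K})$. This proves the first assertion.

The second follows from the first, since (8) gives $2(a-\kappa D)\ge\kappa K+1$. $\square$

### 4.3 The terms that matter

Consider a sequence of gaps $\tau_k$, and let $\ell_k,\phi_k,\zeta_k,\xi_k,\omega_k$ be the values of the above functions at $\tau_k$. Put
$$\mathcal M=\sum_k\mu(\tau_k).$$
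All $o(\cdot)$ below refer to $\tau_*\to\infty$ and are uniform in the sequence.

For an interval $I$, let $\omega^*_I=\max_{k\in I}\omega_k$ and $\zeta_I^*=\max_{k\in I}\zeta_k$. A quantity attached to $I$ is *negligible* if it is
$$O\bigl(|I|^{K+4}e^{-2\delta\tau_I}(\omega_I^*)^K\bigr).$$
*The sum of negligible quantities over all intervals is $o(\mathcal M)$.* Indeed, if $\omega^*_I=\omega_k$, then the quantity is $O(|I|^{K+4}e^{-\delta|I|\tau_*}\mu(\tau_k))$, and $k$ belongs to at most $n$ intervals of length $n$.

An interval is *proper* if all its labels are regular and their sum is at most $M$. That sum is then a regular label, with a multiset $S$ of size $m$, where $|I|\le m\le R$. For a proper interval, put
$$\hat\zeta=\exp\Bigl(-\frac{\sum_{k\in I}\bar\tau_k}{\sum_{k\in I}\ell_k}\Bigr),\qquad\hat\xi=\frac{\phi_I}{\hat\zeta^{\kappa}},\qquad
H_I=\alpha_m\hat\zeta^a+(-1)^{m-1}\hat\zeta^{a+1}P_S(\hat\xi,\hat\zeta). \tag{10}$$
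Thus $\hat\zeta$ is a weighted geometric mean of the $\zeta_k$.

**Lemma 6** *We have $V_H=o(\mathcal M)$ and*
$$Q_H=\sum_{I\text{ proper}}(-1)^{|I|-1}H_I+\mathcal M+o(\mathcal M).$$
*The same holds per period for periodic sequences.*

*Proof* Set $H_I=0$ if $I$ is not proper. We claim that, for every $I$,
$$\omega(\tau_I)\le C|I|\,\omega_I^*,\qquad\text{and}\qquad H_0(\tau_I)-H_I\text{ is negligible}. \tag{11}$$

Suppose first that $\sum_I|\phi_k|\ge\pi/M$. Then $|I|\omega_I^*\ge\pi/M$. The claim holds because $\omega$ is bounded, and both $H_0(\tau_I)$ and $H_I$ are $O(e^{-2\delta\tau_I})$.

Otherwise, the lattice point nearest to $\tau_I$ is $\sum_I\bar\tau_k$. Its label $\ell$ is congruent to $\sum_I\ell_k$, and $\phi(\tau_I)=\phi_I$.

If $I$ is proper, then $H_0(\tau_I)=H_I$ and $\zeta(\tau_I)\le\zeta_I^*$, which gives (11).

If $I$ is not proper, then $\sum_Ir(\ell_k)\ge\ell+1\ge r(\ell)$. Since $\bar\tau_k\ge r(\ell_k)\log(1/\zeta_I^*)$ for $k\in I$, we get
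$$\zeta(\tau_I)\le(\zeta_I^*)^{(\ell+1)/r(\ell)}\le\zeta_I^* .$$
This proves the first part of (11). For the second part we may assume that $\ell$ is regular, as otherwise $H_0(\tau_I)=0$. Then the exponent above is at least $1+1/M$, and (8) yields
$$\zeta(\tau_I)^{a-\kappa D}\le\zeta(\tau_I)^{1/2}(\zeta_I^*)^{\kappa K}.$$
This quantity is negligible, so the claim is proved.

By (11) and Lemma 5, both $|I|^4H(\tau_I)^2$ and $H(\tau_I)-H_I-\mu(\tau_I)$ are negligible. Moreover, if $\omega_I^*=\omega_k$, then
$$\mu(\tau_I)\le C|I|^Ke^{-\delta(|I|-1)\tau_*}\mu(\tau_k).$$
So the terms $\mu(\tau_I)$ with $|I|\ge2$ add up to $o(\mathcal M)$. Those with $|I|=1$ add up to $\mathcal M$. $\square$

### 4.4 The sign of the alternating sums

**Proposition 3** *If the instance of PCP has no solution, then $H$ satisfies the hypothesis of Proposition 1(a), with $\tau_0$ independent of the instance. If it has a solution, then $H$ satisfies the hypothesis of Proposition 1(b) for every $\beta\ge\beta_0$.*

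*Proof* *The case of no solution.* By Lemma 6, it suffices to prove that
$$\sum_{I\text{ proper}}(-1)^{|I|-1}H_I\ge-o(\mathcal M). \tag{12}$$

A *run* is a maximal interval of gaps with simple labels and a common value of $\zeta_k$. A *compound gap* is a gap with a regular label of size at least two. Runs and compound gaps are called *pieces*. Each piece has its own value of $\zeta$. Let $\mathcal Z$ be the sum of $\zeta^a$ over all pieces.

Assign each proper interval that is not inside a run to a piece containing one of its gaps with the largest $\zeta_k$. The interval contains the first or the last gap of that piece. So each piece receives at most $2R^2$ intervals.

Consider first the leading terms $\alpha_m\hat\zeta^a$ of (10). The proper intervals fall into three groups.

1. *Intervals inside a run.* By (7), for a run of length $n$ they contribute
$$\zeta^a\sum_{m=1}^R(-1)^{m-1}\alpha_m(n-m+1)_+=\zeta^a\sum_{m=2}^R(-1)^m\alpha_m\min(m-1,n)\ge(1-R^2\theta)\zeta^a\ge\tfrac12\zeta^a .$$

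2. *Other intervals on which $\zeta_k$ is constant.* Each contains a compound gap. A compound gap of size $m$ by itself contributes $\alpha_m\zeta^a$. It lies in at most $R^2$ longer intervals of this group, and each of them contributes at least $-\theta\alpha_m\zeta^a$. Hence the total is at least $\frac12\alpha_R\zeta^a$ per compound gap.

3. *Intervals on which $\zeta_k$ is not constant.* The numbers $\log\zeta_k$ lie in the lattice $\frac{2\pi}{M\cdot M!}\mathbb Z$, and their weights in $\log\hat\zeta$ are at least $1/M$. So $\hat\zeta\le e^{-\Delta}\zeta_I^*$. By (8), these intervals contribute at least $-2R^2e^{-a\Delta}\mathcal Z\ge-\frac14\alpha_R\mathcal Z$.

Thus the leading terms add up to at least $\frac14\alpha_R\mathcal Z$.

Now consider the second terms of (10). Inside a run we have $m=|I|$, so the signs cancel. The contribution of the run is $\zeta^{a+1}\mathcal E$, where $\mathcal E$ is the energy of the chain formed by its types and its numbers $\xi_k$. By (4), this is at least
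$$-\zeta^{a+1}-C\sum_k\zeta^{a+\kappa}\langle\xi_k\rangle^D .$$
By (9), the sum over all runs is at least $-o(\mathcal Z)-o(\mathcal M)$.

For any other proper interval, the second term is $O(\hat\zeta^{a+1}\langle\hat\xi\rangle^D)$. If $\langle\hat\xi\rangle^D\le\hat\zeta^{-1/2}$, then it is $O((\zeta_I^*)^{a+1/2})$, and all such terms add up to $o(\mathcal Z)$. Otherwise, (8) gives $\langle\hat\xi\rangle^{K-D}\ge\hat\zeta^{-\kappa}$. The term is then
$$O\bigl(\hat\zeta^{a+\kappa}\langle\hat\xi\rangle^K\bigr)=O\bigl(\hat\zeta^{1/2}(\omega_I^*)^K\bigr),$$
which is negligible. The leading terms absorb $o(\mathcal Z)$, and (12) follows.

*The case of a solution.* Let $(s_k,\xi_k)$ be the periodic chain of Proposition 2(b). For large $T\in\frac{2\pi}M+2\pi\mathbb Z$, put
$$\zeta=e^{-T},\qquad\tau_k=\ell^{(s_k)}T+\zeta^\kappa\xi_k .$$
Then $\ell(\tau_k)=\ell^{(s_k)}$, $\zeta(\tau_k)=\zeta$, and $\xi(\tau_k)=\xi_k$. The proper intervals are exactly those with $|I|\le R$.

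Over one period, their leading terms cancel by (7), and their second terms add up to $-c\zeta^{a+1+b}=-c\zeta^{\kappa K-1/2}$. Also, $\mathcal M=O(\zeta^{\kappa K})$ per period. By Lemma 6,
$$\bar Q_H=-c\,\zeta^{\kappa K-1/2}+O(\zeta^{\kappa K}),\qquad\bar V_H+e^{-\beta\tau_*}=O(\zeta^{\kappa K}).$$
Letting $T\to\infty$ completes the proof. $\square$

## 5 Rational coefficients. Proof of Theorem 1

The coefficients of $H_1$ at the functions $e^{-qt}\cos jt$ and $e^{-qt}\sin jt$ lie in the fixed field $\mathbb K=\mathbb Q(\cos\frac\pi{2M})$. This field is Galois and totally real. We remove the irrationalities by adding conjugates that decay very fast.

For an automorphism $\sigma$ of $\mathbb K$, let $H_1^\sigma$ be obtained by applying $\sigma$ to these coefficients. The map $\lambda\mapsto(\lambda^\sigma)_\sigma$ has dense image in $\mathbb R^{[\mathbb K:\mathbb Q]}$. So we can fix a positive $\lambda\in\mathbb K$ such that $\lambda^\sigma/\lambda\ge\beta_0/\delta$ for all $\sigma\ne\mathrm{id}$. Put
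$$H_2(t)=\sum_\sigma H_1^\sigma(\lambda^\sigma t/\lambda).$$
Then $H_2=H_1+O(e^{-\beta_0t})$. The Taylor coefficients of $H_2(\lambda t)$ at zero are traces of elements of $\mathbb K$, and hence are rational. Fix $\beta\ge\beta_0$ with $\lambda\beta\in\mathbb Q$, and put
$$H(t)=H_2(t)-H_2(0)e^{-\beta t}.$$

The function $H$ is a fixed affine function of the coefficients of the $P_S$, and these are uniformly bounded. Thus $H$ ranges over a bounded subset of a fixed finite-dimensional space of exponential polynomials. Therefore $\beta,\delta,C_0,\tau_0$ do not depend on the instance, and we can fix one positive rational $\varepsilon\le\varepsilon_0$ for all instances.

Define $h$ by (3). By Propositions 1 and 3, all multipliers of $h$ have modulus at most one if and only if the instance has no solution. By (2), the function $h(\lambda t)$ has the same set of multipliers.

The exponential polynomial $2-h(\lambda t)$ has computable rational Taylor coefficients, and its order is bounded by a fixed number $d$. A minimal realization is therefore found by linear algebra over $\mathbb Q$, from the Hankel matrix of its derivatives at zero. Take the input vector as the first basis vector, and complete it by a basis of the kernel of the output functional. We obtain a rational matrix that realizes $h(\lambda t)$.

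Lemma 1 gives (a) and (b) for this matrix. If its size is less than $d$, we append a diagonal block $-\mathrm{Id}$, which affects neither conclusion. $\square$

## 6 Applications

### 6.1 Switching between two matrices

**Corollary 1** *In the dimension $d$ of Theorem 1, it is undecidable, given a rational matrix $A$, whether the trajectories of $\dot x=B(t)x$, $B(t)\in\{A,-E\}$, $\|x(0)\|\le1$, are uniformly bounded.*

*Proof* In case (a), the norm constructed in the proof of Lemma 1 does not increase under $e^{tA}$ or $e^{-tE}$. In case (b), the same proof gives a limit of products of these matrices with spectral radius greater than one. An appended block $-\mathrm{Id}$ does not affect boundedness. $\square$

Thus the undecidability of uniform stability [16] persists for two modes, one of which is a fixed matrix of rank one.

### 6.2 Sufficient conditions and Lyapunov norms

**Corollary 2** *Every recursively enumerable set of absolutely stable rational $d\times d$ matrices omits some absolutely stable rational $d\times d$ matrix. Moreover, some absolutely stable and absolutely bounded rational matrix admits no semialgebraic norm that is non-increasing along all solutions of (1) with $u\ge0$.*

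*Proof* The solvable instances of PCP are recursively enumerable, so the unsolvable ones are not. Together with Theorem 1, this proves the first assertion.

For the second, fix the number and the degrees of the polynomials describing a norm, and the Boolean formula combining them. The norm is non-increasing exactly when its directional derivatives along $Ax$ and $-Ex$ are nonpositive for all $x$. The existence of suitable real coefficients is thus decidable by the Tarski–Seidenberg theorem. If such a norm existed in every instance of case (a), then trying all descriptions would enumerate the unsolvable instances. $\square$

In particular, no effective hierarchy of frequency criteria, matrix inequalities, or polytope constructions can recognize all absolutely stable systems (1).

### 6.3 Open questions

The infinite sector is used to obtain the exact projection $\Pi$, for which one impulse has multiplier exactly $-1$. The dependence of the gain on time is used to place the impulses freely. We leave two questions.

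**Question 1.** *Is stability of (1) decidable when the gain is restricted to one given bounded segment?*

**Question 2.** *Is absolute stability in continuous time decidable in the class of time-invariant nonlinearities $\varphi(x_1)$?*

## Appendix

*Proof of Lemma 1* Suppose that all multipliers have modulus at most one. Let $\mathcal S$ be the semigroup generated by $\Pi$ and $e^{tA}$, $t\ge0$. Then $|p^TSv|\le1$ for all $S\in\mathcal S$.

The span of $\mathcal Sv$ is invariant under $A$ and contains $v-\Pi v=e_1$, so it is the whole space. Likewise, the rows $p^T\mathcal S$ span the dual space. Hence $\mathcal S$ is bounded, and
$$\|x\|_*=\sup_{S\in\mathcal S}\|Sx\|$$
is a norm. It does not increase under $e^{tA}$ or under $e^{-sE}=e^{-s}\mathrm{Id}+(1-e^{-s})\Pi$. By the Lie product formula and approximation by step functions, it does not increase along any solution of (1) with $u\ge0$. So $A$ is absolutely bounded.

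Let $0<k_1\le k_2$. Consider the maximum of $\|x(1)\|_*$ over all solutions with $\|x(0)\|_*=1$ and $k_1\le u\le k_2$. It is attained, by weak compactness of the set of gains. It suffices to show that it is less than one.

Suppose that it equals one. Let $q(1)$ be a supporting functional of the unit ball at the optimal point $x(1)$, and let $\dot q=-(A-uE)^Tq$. The gain $u$ maximizes $(q(1),x(1))$ among all nonnegative gains, and $u\ge k_1>0$. So the first variation vanishes, that is, $q_1(t)x_1(t)=0$ on $[0,1]$. One of the two factors then vanishes on an interval.

If it is $x_1$, then $\dot x=Ax$ on that interval, and $x=0$ because $e_1$ is cyclic for $A^T$. If it is $q_1$, then similarly $q=0$. Both are impossible. This proves exponential convergence.

Now suppose that $|\gamma(\tau)|>1$, and let $X=\Pi e^{\tau_nA}\cdots e^{\tau_1A}\Pi$. The matrix $Xvp^T$ has the eigenvalue $\gamma(\tau)$. So $Xe^{TA}$ has spectral radius greater than one for large $T$. As $k\to\infty$,
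$$e^{(A-kE)/\sqrt k}\to\Pi,\qquad e^{t(A-E/k)}\to e^{tA}.$$
Replace all the factors by these approximations, with $k$ large. We obtain a periodic gain with values $k$ and $1/k$ whose monodromy matrix has spectral radius greater than one. $\square$
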